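# Almost third order convergence with polynomial controls for box-constrained parabolic optimal control problems with regular junctions

Claude

*Autonomous unpublished manuscript*

**Abstract** Springer and Vexler obtained almost third order convergence for box-constrained control of the heat equation from piecewise linear discontinuous Galerkin time stepping, variational discretization and post-processing. Their experiments suggest that this order is lost once the control is discretized. We ask which conforming control discretizations retain it, assuming regular data and transversal junctions in the interior of the time interval. Piecewise polynomials of degree $r$ on a time grid of width $k$ give the error $\mathcal O(k^3+k^2r^{-3})$. In contrast, a single polynomial of degree about $k^{-1}|\log k|^{1/2}$, required to satisfy the bounds at all times, gives $\mathcal O(k^3|\log k|^{1/2})$. The reason is that the projection onto bounded polynomials of degree $N$ superconverges with order $N^{-3}$ in a negative norm. Worst-case lower bounds for the adjoint state show that the terms $k^2r^{-3}$ and $N^{-3}$ are optimal within large classes of conforming convex control sets.

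**Keywords** optimal control · heat equation · control constraints · discontinuous Galerkin time stepping · bounded polynomials · superconvergence · lower bounds

**Mathematics Subject Classification** 49M25 · 65M60 · 41A29 · 41A10

## 1 Introduction

On a time interval $I=(0,T)$ and a spatial domain $\Omega$ we consider the problem of minimizing

$$J(q,u)=\frac12\int_I\int_\Omega (u-u_d)^2\,dx\,dt+\frac\alpha2\int_I|q(t)|^2\,dt \tag{1a}$$

over controls $q\colon I\to\mathbb R^D$, subject to

$$\partial_tu-\Delta u=f+Gq\ \text{ in }I\times\Omega,\qquad u=0\ \text{ on }I\times\partial\Omega,\qquad u(0)=u_0, \tag{1b}$$

and

$$q^a\le q(t)\le q^b\quad\text{for almost all }t\in I. \tag{1c}$$

Here $\alpha>0$, the operator $G$ is linear, and $q^a<q^b$ componentwise.

The optimal control $\bar q$ typically has kinks at the junctions between active and inactive arcs. Second order convergence can nevertheless be obtained from discretized controls. For post-processing in elliptic problems see Meyer and Rösch [10] and Rösch and Simon [12], and for problem (1) see Meidner and Vexler [9]. Runge–Kutta methods are treated in [5]. Hinze's variational discretization [7], which leaves the control set undiscretized, gives second order with a Crank–Nicolson scheme [2].

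Springer and Vexler [13] combined variational discretization with the dG(1) method and a piecewise quadratic reconstruction of the adjoint state. They proved the bound $\mathcal O(k^3|\log k|^{1/2})$. With piecewise linear controls they observed only second order, and they offered this as evidence that the variational treatment is necessary.

We ask whether it is. Can the same scheme keep its order on a finite-dimensional set of admissible controls, chosen without knowledge of the junctions? We assume the data regularity of [13] and that all junctions are transversal and lie in the open interval $I$. The answer depends on whether the control space is tied to the time steps.

- For admissible piecewise polynomials of degree $r$ on the time grid, the reconstructed adjoint and the post-processed control have the error $\mathcal O(k^3+k^2r^{-3})$, uniformly in $r$ (Theorem 4).
- For admissible polynomials of degree $N\le k^{-4/3}$ on the whole interval, the error is
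$$\mathcal O\big(N^{-3}+k^2N^{-1}\log N+Nk^4\big)$$
(Theorem 3). The choice $N\approx k^{-1}$ gives $k^3|\log k|$, and $N\approx k^{-1}|\log k|^{1/2}$ gives the rate of [13].
- On an explicit family of problems we prove lower bounds for the adjoint error (Theorem 5). For conforming convex sets defined step by step on a uniform grid and containing the admissible affine functions, third order requires at least $ck^{-1/3}$ unknowns *per step*. For arbitrary conforming convex sets containing the constant $q^a$, it requires at least $ck^{-1}$ unknowns in total.

Thus the observation in [13] reflects a barrier for local spaces. Global polynomials avoid it with almost the smallest possible number of unknowns.

Global polynomials have been used for constrained problems before. Hager et al. [6] analyze Gauss collocation for ordinary differential equations, with the constraints imposed at the nodes. Their bound in the nodal maximum norm is $\mathcal O(N^{3/2-\eta})$ for states and costates in $H^\eta$, which is below first order if the control has a kink. For a state-constrained example, Trélat and Mortari [15] report an error of order $N^{-3}$ in the cost. In our problem, such a bound for the cost only yields $N^{-3/2}$ for the control. Approximation by bounded polynomials is studied in [3, 16, 1]. We are not aware of a negative norm estimate for the corresponding projection, and this is our main tool (Theorem 1).

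The discrete constraints can be written as linear matrix inequalities [11]. Our results concern accuracy and dimension, and we make no claim about the cost of solving the discrete problems.

Section 2 states the assumptions and Section 3 describes the discretization. Section 4 analyzes the projection onto bounded polynomials, and Section 5 applies the results to problem (1). Section 6 contains the lower bounds.

## 2 Problem formulation and regularity results

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a convex polytope. Put $H=L^2(\Omega)$, $V=H_0^1(\Omega)$ and $Q=L^2(I,\mathbb R^D)$. The operator $G\colon\mathbb R^D\to H$ takes values in $V$. We write $(\cdot,\cdot)_I$ and $\|\cdot\|_I$ for the inner product and norm of $L^2(I,H)$, and $\langle\cdot,\cdot\rangle_I$ and $|\cdot|_I$ for those of $Q$. The set defined by (1c) is $Q_{\rm ad}$, and $P$ is the pointwise projection onto it.

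**Assumption 1** The data satisfy $u_0,\Delta u_0\in V$, $f\in H^1(I,H)\cap C(\bar I,V)$, $u_d\in H^2(I,H)\cap H^1(I,H^2(\Omega)\cap V)$ and $\Delta u_d(T)\in V$.

Problem (1) has a unique solution $(\bar q,\bar u)$. It is characterized by

$$-\partial_t\bar z-\Delta\bar z=\bar u-u_d,\quad \bar z(T)=0,\qquad \bar q=P(s),\quad s:=-\alpha^{-1}G^*\bar z,$$

with homogeneous Dirichlet conditions for $\bar z$. By [13, Lemma 2] we have $\bar z\in H^3(I,H)$, and hence $s\in H^3(I,\mathbb R^D)$.

**Assumption 2** If $s_i(\tau)\in\{q_i^a,q_i^b\}$ for some $i$ and some $\tau\in[0,T]$, then $0<\tau<T$ and $s_i'(\tau)\neq0$.

We call such points $\tau$ *junctions*. There are finitely many of them. The assumption is a slightly stronger form of the condition in [13, Remark 5]. Since $s(T)=0$, it excludes bounds that are equal to zero.

Let $S$ be the solution operator of the heat equation on $L^2(I,H)$ with zero initial value, and put $K=S^*S$. The operator $S$ is bounded into $H^1(I,H)\cap C(\bar I,V)$, see [13, Lemma 1]. The function $\partial_tKg$ solves the backward heat equation with source $\partial_tSg$ and terminal value $-(Sg)(T)\in V$. The same lemma therefore gives

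$$\|Kg\|_{H^2(I,H)}\le C\|g\|_I. \tag{2}$$

## 3 Discretization of the optimal control problem

### 3.1 Semidiscretization in time

Let $0=t_0<\dots<t_M=T$, $I_m=(t_{m-1},t_m]$, $k_m=|I_m|$ and $k=\max_mk_m$. Throughout, we assume $\kappa^{-1}\le k_m/k_{m-1}\le\kappa$ with a fixed $\kappa$. We also assume that $k$ is below a threshold depending only on the data and $\kappa$. The constants $c,C>0$ are independent of all discretization parameters.

Let $X_k$ be the space of $V$-valued functions that are affine on each $I_m$. The dG(1) method uses the form

$$B(v,\varphi)=\sum_{m=1}^M(\partial_tv,\varphi)_{I_m}+(\nabla v,\nabla\varphi)_I+\sum_{m=1}^{M-1}(v_m^+-v_m^-,\varphi_m^+)+(v_0^+,\varphi_0^+),$$

where $v_m^\pm$ are the one-sided limits at $t_m$. For $q\in Q$, the functions $u_k(q),z_k(q)\in X_k$ solve

$$B(u_k(q),\varphi)=(f+Gq,\varphi)_I+(u_0,\varphi_0^+),\qquad B(\varphi,z_k(q))=(\varphi,u_k(q)-u_d)_I$$

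for all $\varphi\in X_k$. We write $S_k$ for the discrete counterpart of $S$, and put $K_k=S_k^*S_k$ and $s_k(q)=-\alpha^{-1}G^*z_k(q)$.

We use two operators from [13]. The first, $\pi_k$, is affine interpolation on each $I_m$ at the Radau points $t_{m-1}$ and $t_{m-1}+\frac23k_m$. The second, $\tilde\pi_k$, is quadratic interpolation on $I_m$, $m<M$, of the right limits at these two points and at $t_m$. On $I_M$ it continues the polynomial from $I_{M-1}$. Note that $\tilde\pi_k\pi_k=\tilde\pi_k$.

The following estimates are known under Assumption 1:

$$\|\tilde\pi_kv_k\|_I\le C\|v_k\|_I\quad\text{for }v_k\in X_k, \tag{3}$$

$$\|\pi_k\bar z-z_k(\bar q)\|_I+\|\bar z-\tilde\pi_kz_k(\bar q)\|_I\le Ck^3, \tag{4}$$

$$\|(S-S_k)g\|_I\le Ck^j\|\partial_t^jSg\|_I\quad\text{for }j=1,2. \tag{5}$$

Estimate (3) is [13, Lemma 5], and (4) is contained in [13, Theorem 6] and its proof. For (5) see [8, Theorem 5.1]. Its proof bounds the error by that of a stepwise projection, which covers both values of $j$. By time reversal, (5) also holds for $S^*$ and $S_k^*$.

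**Lemma 1** *For every $g\in L^2(I,H)$,*
$$\|K_kg-Kg\|_I+\|\tilde\pi_kK_kg-Kg\|_I\le Ck^2\|g\|_I.$$

*Proof* With $Z=S_k-S$ we have $K_k-K=Z^*Z+Z^*S+(Z^*S)^*$. By (5) and (2), $\|Z\|\le Ck$ and $\|Z^*S\|\le Ck^2$. This bounds the first term. For the second, write
$$\tilde\pi_kK_kg-Kg=\tilde\pi_k(K_kg-\pi_kKg)+(\tilde\pi_kKg-Kg).$$
Then use (3), (2) and the second order interpolation estimates for $\pi_k$ and $\tilde\pi_k$ on $H^2(I,H)$. □

### 3.2 Discretization of the control

A *conforming control set* is a nonempty closed convex subset $Q_\sigma$ of $Q_{\rm ad}$. Let $\Pi_\sigma$ be the metric projection of $Q$ onto it. The functional $J(q,u_k(q))$ has a unique minimizer $\bar q_\sigma$ in $Q_\sigma$, characterized by $\bar q_\sigma=\Pi_\sigma s_k(\bar q_\sigma)$. We put

$$\bar z_\sigma=z_k(\bar q_\sigma),\qquad \tilde q_\sigma=P(-\alpha^{-1}G^*\tilde\pi_k\bar z_\sigma),\qquad \mathcal E_\sigma=\|\bar z-\tilde\pi_k\bar z_\sigma\|_I.$$

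Since $P$ is Lipschitz continuous, $|\bar q-\tilde q_\sigma|_I\le C\mathcal E_\sigma$.

The method of [13] is the case $Q_\sigma=Q_{\rm ad}$. With $\mathcal P_n$ denoting the polynomials of degree at most $n$, we consider

$$Q^N=Q_{\rm ad}\cap\mathcal P_N^D,\qquad Q_k^r=\{q\in Q_{\rm ad}: q|_{I_m}\in\mathcal P_r^D\text{ for all }m\}.$$

## 4 Error estimates for the projection onto bounded polynomials

In this section functions are scalar and defined on $[-1,1]$, and $\|\cdot\|_p$ is the norm of $L^p(-1,1)$. The bounds are $\pm1$. Let $s\in H^3(-1,1)$ be such that $|s|=1$ only at interior points $\tau_1,\dots,\tau_\ell$, with $s'(\tau_j)\ne0$. Put $\bar q=P(s)$.

To account for the time discretization we admit a measurable perturbation $e$ with

$$\|e\|_\infty\le\Lambda k^2,\qquad \max_t\Big|\int_{-1}^te\,\Big|\le\Lambda k^3. \tag{6}$$

Constants may depend on $s$ and $\Lambda$.

**Theorem 1** *Let $s$ be as above, let $N\ge2$ and $0\le k\le N^{-3/4}$, and let $e$ satisfy (6). Let $q$ be the $L^2$ projection of $s+e$ onto $\{w\in\mathcal P_N:\|w\|_\infty\le1\}$. Then*
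$$\|q-\bar q\|_2\le CN^{-3/2},\qquad \|q-\bar q\|_1\le C(N^{-2}\log N+k^2),$$
*and for all $\varphi\in W^{2,1}(-1,1)$,*
$$\Big|\int(q-\bar q)\varphi\,dt\Big|\le C\big(N^{-3}+k^2N^{-1}\log N+Nk^4\big)\|\varphi\|_{W^{2,1}}.$$

For $e=0$ we may take $k=0$, and the last bound becomes $CN^{-3}\|\varphi\|_{W^{2,1}}$.

We first show that, up to third order, $q-\bar q$ acts like a sum of point masses at the junctions. We then test the optimality condition with $q$ times a nonnegative rational function. The result is almost nonnegative, and it can also be computed by residues. The point masses enter the residues with signs that we can choose by placing the poles, so they must be small.

### 4.1 Reduction to the junctions

Since $|q-\bar q|\le2$, we may assume that $N$ is large. Put

$$\varepsilon=q-\bar q,\qquad\lambda=\bar q-s,\qquad E=\tfrac12\varepsilon^2+\lambda\varepsilon,\qquad \mathcal A=\{|s|\ge1\},\qquad\mathcal I=\{|s|<1\}.$$

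Let $\delta(t)$ be the minimum of $1$ and the distance from $t$ to the junctions. We write $\asymp$ for two-sided bounds with positive constants. The assumptions on $s$ and the bound $|q|\le1$ give

$$\lambda\varepsilon\ge0,\qquad |\lambda|\asymp\delta\ \text{ on }\mathcal A,\qquad \lambda=0\ \text{ and }\ 1-|\bar q|\asymp\delta\ \text{ on }\mathcal I. \tag{7}$$

Since $\lambda\bar q'=0$ almost everywhere, we also have

$$(q-s)q'=E'+s'\varepsilon. \tag{8}$$

Fix $g\in C^\infty[-1,1]$ with $g=\bar q$ on $\mathcal A$. Define a weight by
$$\omega=1\ \text{ on }\mathcal I,\qquad \omega=(1+N\delta)^{-3}+N^{-2}\ \text{ on }\mathcal A.$$
By (7), $\int|\lambda|\omega\,dt\le CN^{-2}$. We use the two norms
$$[v]_{3/2}=\|v\|_{W^{1,\infty}}+\operatorname{Var}v',\qquad [v]_3=\|v\|_{H^3}.$$

Let $\mathcal J_n$ be a generalized Jackson kernel [4, Chapter 7]. This is an even, nonnegative trigonometric polynomial of degree at most $n$ with

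$$\int_{-\pi}^\pi\mathcal J_n\,dy=1,\qquad\int_{-\pi}^\pi(1+n|y|)^{16}\mathcal J_n(y)\,dy\le C. \tag{9}$$

Write $v^\circ(x)=v(\cos x)$, let $\Delta_y^3$ be the third forward difference, and take $n=\lfloor N/2\rfloor$. The Jackson–Stechkin operator $L\colon C[-1,1]\to\mathcal P_n$ is defined by
$$(Lv)^\circ(x)=v^\circ(x)+\int_{-\pi}^\pi\Delta_y^3v^\circ(x)\,\mathcal J_n(y)\,dy.$$

**Lemma 2** *Let $\gamma\in\{3/2,3\}$. Then $\|v-Lv\|_2\le CN^{-\gamma}[v]_\gamma$. If $v=0$ on $\mathcal A$, then also $|v-Lv|\le CN^{1/2-\gamma}[v]_\gamma\,\omega$ pointwise. Moreover,*
$$|\bar q-L\bar q|\le C_0\,\omega/N,\qquad N\|\bar q-L\bar q\|_1+\|(\bar q-L\bar q)'\|_1\le C/N. \tag{10}$$

*Proof* If $[v]_{3/2}\le1$, then $(v^\circ)'$ has variation at most $C$ over a period. Hence
$$\|\Delta_y^3v^\circ\|_{L^\infty}\le C|y|,\qquad\|\Delta_y^3v^\circ\|_{L^1}\le Cy^2,\qquad\|\Delta_y^3(v^\circ)'\|_{L^1}\le C|y|.$$
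If $[v]_3\le1$, then $v^\circ$ is bounded in the periodic space $H^3$. In both cases
$$\|\Delta_y^3v^\circ\|_{L^2}\le C|y|^\gamma,\qquad\|\Delta_y^3v^\circ\|_{L^\infty}\le C|y|^{\gamma-1/2}.$$
Integration against $\mathcal J_n$ gives the $L^2$ and $L^1$ estimates.

If $v=0$ on $\mathcal A$ and $t=\cos x\in\mathcal A$, then $\Delta_y^3v^\circ(x)=0$ for $3|y|<\delta(t)$. The pointwise estimate therefore follows from (9). Applying it to $\bar q-g$ and using $\|g-Lg\|_\infty\le CN^{-3}$ gives the first part of (10). □

The zero polynomial is a Slater point of the projection problem. Hence there is a finite measure $\mu\ge0$, supported in $\{|q|=1\}$, such that the signed measure

$$R=(q-s-e)\,dt+q\,\mu\qquad\text{satisfies}\qquad\langle R,w\rangle=0\quad\text{for all }w\in\mathcal P_N. \tag{11}$$

**Lemma 3** *We have*
$$\int E\,dt+\int\big(1-|\bar q|+\omega/N\big)\,d\mu\le CN^{-3}. \tag{12}$$
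*The total variation of $R$ is at most $C$. If $\gamma\in\{3/2,3\}$ and $v=0$ on $\mathcal A$, then*
$$|\langle R,v\rangle|\le CN^{-3/2-\gamma}[v]_\gamma. \tag{13}$$

*Proof* We construct an approximation of $\bar q$ that keeps a distance from the bounds. Define $\beta\in\mathcal P_n$ by
$$\beta^\circ=\mathcal J_n*\big((1+N\delta)^{-3}+N^{-2}\big)^\circ.$$
A shift by $y$ changes $1+N\delta^\circ$ by a factor of at most $1+N|y|$. Thus (9) gives $\beta\asymp(1+N\delta)^{-3}+N^{-2}$.

For a sufficiently large constant $A$,
$$A\beta+\tfrac14N(1-|\bar q|)\ge2C_0\omega.$$
On $\mathcal A$ this holds because $\beta\asymp\omega$. On $\mathcal I$ it follows from (7), since $\inf_{x\ge0}\big(A(1+x)^{-3}+x\big)\to\infty$ as $A\to\infty$.

Put $w=(1-A\beta/N)L\bar q\in\mathcal P_N$. For large $N$ we have $A\beta/N\le\frac12$, so (10) yields
$$1-|w|\ge A\beta/N+\tfrac12(1-|\bar q|)-C_0\omega/N\ge\tfrac14(1-|\bar q|)+C_0\omega/N.$$
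Furthermore, $\|w-\bar q\|_2\le CN^{-3/2}$ and $\int|\lambda||w-\bar q|\,dt\le CN^{-3}$.

Testing (11) with $q-w$ and using $k^4\le N^{-3}$, we obtain
$$\int(\varepsilon^2+\lambda\varepsilon)\,dt+\int(1-qw)\,d\mu=\int(\varepsilon+\lambda-e)(w-\bar q)\,dt+\int e\varepsilon\,dt\le\tfrac12\|\varepsilon\|_2^2+CN^{-3}.$$
Since $1-qw\ge1-|w|$, this proves (12). Since $\omega\ge N^{-2}$, the mass of $\mu$ is bounded, and so is the total variation of $R$.

Finally, $\langle R,v\rangle=\langle R,v-Lv\rangle$, and therefore
$$|\langle R,v\rangle|\le\|\varepsilon-e\|_2\|v-Lv\|_2+\int|v-Lv|\,(|\lambda|\,dt+d\mu).$$
Estimate (13) follows from Lemma 2, because $\|\varepsilon-e\|_2\le CN^{-3/2}$ and $\int\omega\,(|\lambda|\,dt+d\mu)\le CN^{-2}$. □

Fix smooth real functions $\chi_j$ that equal $1$ at $\tau_j$ and vanish at the other junctions. Put
$$a_j=\int\varepsilon\chi_j\,dt,\qquad|a|=\sum_j|a_j|.$$

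**Lemma 4** *For $\varphi\in W^{2,1}(-1,1)$,*
$$\Big|\int\varepsilon\varphi\,dt-\sum_ja_j\varphi(\tau_j)\Big|\le CN^{-3}\|\varphi\|_{W^{2,1}}+Ck^3\|\varphi\|_{W^{1,1}}.$$

*Proof* The expression to be bounded is $\int\varepsilon\psi\,dt$ with $\psi=\varphi-\sum_j\varphi(\tau_j)\chi_j$. This function vanishes at the junctions, so $|\psi|\le C\delta\|\varphi\|_{W^{2,1}}$. The integral over $\mathcal A$ is then controlled by (7) and (12).

Let $v$ equal $\psi$ on $\mathcal I$ and zero on $\mathcal A$. Then $[v]_{3/2}\le C\|\varphi\|_{W^{2,1}}$, and
$$\int_{\mathcal I}\varepsilon\psi\,dt=\langle R,v\rangle-\int qv\,d\mu+\int ev\,dt.$$
The first term is bounded by (13). The second is bounded by (12), since $|v|\le C(1-|\bar q|)\|\varphi\|_{W^{2,1}}$. For the third, integrate by parts and use (6). □

### 4.2 The Cauchy transform of the residual

For $\zeta\in\mathbb C\setminus[-1,1]$ put $\hat R(\zeta)=\langle R,(\zeta-t)^{-1}\rangle$. If $w\in\mathcal P_{N+1}$, then $(w(t)-w(\zeta))/(\zeta-t)$ has degree at most $N$ in $t$. Hence

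$$\Big\langle R,\frac{w(t)}{\zeta-t}\Big\rangle=w(\zeta)\hat R(\zeta). \tag{14}$$

This device is familiar from the functions of the second kind in the theory of orthogonal polynomials [14]. We will compare
$$F_0(\zeta)=q(\zeta)\hat R(\zeta)\qquad\text{and}\qquad F_1(\zeta)=(\zeta^2-1)q'(\zeta)\hat R(\zeta).$$

Remainders will be measured by
$$\Theta(\rho)=N^{-4}\rho^{-1}+k^4+k^2\|\varepsilon\|_1.$$
Distinguishing the cases $k\le1/N$ and $k>1/N$ shows that

$$k^3+k^2N^{-1}\le2(N^{-3}+Nk^4). \tag{15}$$

**Lemma 5** *If $0<\rho\le1$, $|\zeta|\le4$ and $\operatorname{Im}\zeta\ge\rho/2$, then*
$$\Big|F_1(\zeta)-\sum_j\frac{a_js'(\tau_j)(\tau_j^2-1)}{\zeta-\tau_j}\Big|\le CN\rho^{-1}\Theta(\rho).$$

*Proof* Put $\psi(t)=(t^2-1)/(\zeta-t)$. Then
$$\|\psi\|_\infty+\|\psi\|_{W^{1,1}}\le C\rho^{-1},\qquad\|\psi'\|_\infty+\|\psi\|_{W^{2,1}}\le C\rho^{-2}.$$
A point in the support of $\mu$ is either an end point or an interior extremum of $q$. Thus $\psi q'$ vanishes there. From (14), (8) and integration by parts we get
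$$F_1(\zeta)=-\int E\psi'\,dt+\int\varepsilon s'\psi\,dt-\int e\bar q'\psi\,dt-\int e\varepsilon'\psi\,dt.$$

The first integral is $\mathcal O(N^{-3}\rho^{-2})$ by (12). By Lemma 4, the second is the asserted sum up to $\mathcal O(N^{-3}\rho^{-2}+k^3\rho^{-1})$. The third is $\mathcal O(k^3\rho^{-1})$ by (6), because $\bar q'$ has bounded variation.

For the fourth, we use that $\int(1-t^2)|w'|\,dt\le CN\|w\|_1$ for $w\in\mathcal P_N$. This follows from Bernstein's $L^1$ inequality for the trigonometric polynomial $w(\cos x)\sin x$. Taking $w=q-L\bar q$ and using (10) gives
$$\int(1-t^2)|\varepsilon'|\,dt\le C(N\|\varepsilon\|_1+N^{-1}).$$
The fourth integral is therefore $\mathcal O\big(k^2\rho^{-1}(N\|\varepsilon\|_1+N^{-1})\big)$. Now apply (15). □

Let $\Phi(\zeta)=\zeta+\sqrt{\zeta^2-1}$, with the branch for which $|\Phi|>1$ outside $[-1,1]$. From $2\zeta=\Phi+\Phi^{-1}$ and from the maximum principle, respectively,

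$$|\Phi(\zeta)|\ge1+|\operatorname{Im}\zeta|,\qquad|w(\zeta)|\le\|w\|_\infty|\Phi(\zeta)|^m\quad\text{for }w\in\mathcal P_m. \tag{16}$$

The next lemma requires no information on the zeros of $q$.

**Lemma 6** *Let $2/N\le\rho\le1$, $\operatorname{Im}\zeta_0=\rho$ and $|\operatorname{Re}\zeta_0|\le2$. There is a point $\zeta$ with $|\zeta-\zeta_0|\le\rho/4$ such that*
$$|\hat R(\zeta)|\le C\rho^{-1}|\Phi(\zeta)|^{-N}, \tag{17}$$
$$\big|F_1(\zeta)-N\sqrt{\zeta^2-1}\,F_0(\zeta)\big|\le C\rho^{-1}(\log N)\,|F_0(\zeta)|+CN^{-3}. \tag{18}$$

*Proof* On the disc $|\zeta-\zeta_0|\le\rho/4$ we have $|\Phi|^N\ge2$. The Chebyshev polynomial $T_N=\frac12(\Phi^N+\Phi^{-N})$ therefore satisfies $|T_N|\ge\frac14|\Phi|^N$ there. Identity (14) with $w=T_N$ and Lemma 3 give (17) on the whole disc.

Put $\Psi=q\Phi^{-N}$, so that $|\Psi|\le1$ by (16). Let $\zeta$ maximize
$$\log\big(|\Psi(\zeta)|+N^{-6}\big)-32\rho^{-1}(\log N)\,|\zeta-\zeta_0|$$
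over the closed disc. The first term takes values in $[-6\log N,\log2]$, while the second equals $-8\log N$ on the boundary. Thus $\zeta$ is an interior point.

The largest one-sided directional derivative of $|\Psi|$ at $\zeta$ is $|\Psi'(\zeta)|$, also if $\Psi(\zeta)=0$. Maximality gives
$$|\Psi'(\zeta)|\le32\rho^{-1}(\log N)\big(|\Psi(\zeta)|+N^{-6}\big).$$
Since $\Phi'/\Phi=1/\sqrt{\zeta^2-1}$, we have
$$F_1-N\sqrt{\zeta^2-1}\,F_0=(\zeta^2-1)\Psi'\Phi^N\hat R,\qquad F_0=\Psi\Phi^N\hat R.$$
Together with (17) and $\rho^{-2}N^{-6}\log N\le N^{-3}$, this proves (18). □

*Proof of Theorem 1* The $L^2$ estimate is contained in (12). Let
$$\rho_1:=A_0N^{-1}\log N\le\rho\le\rho_0,$$
where the large constant $A_0$ and the small constant $\rho_0$ will be fixed below.

*Step 1: the test function.* Choose $\sigma_j\in\{\pm1\}$ with $\sigma_ja_js'(\tau_j)\ge0$. Lemma 6, applied with the centres $\tau_j+\rho(\sigma_j+\mathrm i)$, provides points
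$$\zeta_j=\tau_j+\rho\xi_j,\qquad|\xi_j-\sigma_j-\mathrm i|\le\tfrac14.$$
For real $t$ define
$$\eta(t)=\prod_j\frac{(t-\tau_j)^2}{(t-\zeta_j)(t-\bar\zeta_j)}=1+2\operatorname{Re}\sum_j\frac{b_j}{t-\zeta_j},\qquad b_j=\frac{\rho\,\xi_j^2}{2\mathrm i\operatorname{Im}\xi_j}\big(1+\mathcal O(\rho)\big).$$
Each factor has the form $x^2/|x-\xi_j|^2$ with $x=(t-\tau_j)/\rho$. Consequently,
$$0\le\eta\le C,\qquad\eta\ge c\ \text{ where }\delta\ge\rho,\qquad|\eta^{(m)}|\le C(\rho+\delta)^{-m}\quad(m\le3).$$

*Step 2: a lower bound for $\langle R,q\eta\rangle$.* We split $q=\varepsilon+(\bar q-g)+g$.

On the support of $\mu$ we have $q\varepsilon=1-q\bar q\ge0$. Together with $\lambda\varepsilon\ge0$, this gives
$$\langle R,\varepsilon\eta\rangle\ge\int\eta\varepsilon^2\,dt-Ck^2\|\varepsilon\|_1.$$

The function $v=(\bar q-g)\eta$ is zero on $\mathcal A$. It vanishes at the junctions together with its first two derivatives, so it belongs to $H^3$. Since $|s-g|\le C\delta$ on $\mathcal I$, we have $|v'''|\le C(|s'''|+(\rho+\delta)^{-2})$ and $[v]_3\le C\rho^{-3/2}$. By (13) and $N\rho\ge1$,
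$$|\langle R,v\rangle|\le CN^{-9/2}\rho^{-3/2}\le CN^{-4}\rho^{-1}.$$

Choose $g_N\in\mathcal P_{\lfloor N/2\rfloor}$ with $\|g-g_N\|_\infty\le CN^{-4}$. By (11), (14), (16) and (17),
$$|\langle R,g_N\eta\rangle|\le2\sum_j|b_j\,g_N(\zeta_j)\hat R(\zeta_j)|\le C(1+\tfrac34\rho)^{-N/2}\le CN^{-4},$$
provided that $A_0$ is large. Hence $|\langle R,g\eta\rangle|\le CN^{-4}$. Altogether,

$$\langle R,q\eta\rangle\ge\int\eta\varepsilon^2\,dt-C\Theta(\rho). \tag{19}$$

*Step 3: an upper bound for $\langle R,q\eta\rangle$.* By (11) and (14),
$$\langle R,q\eta\rangle=-2\operatorname{Re}\sum_jb_jF_0(\zeta_j).$$
The junctions are interior points, so $(\zeta_j^2-1)^{1/2}=\mathrm i(1-\tau_j^2)^{1/2}(1+\mathcal O(\rho))$. Also $\rho^{-1}\log N\le N/A_0$. For large $A_0$, estimate (18) therefore gives
$$F_0(\zeta_j)=\frac{F_1(\zeta_j)}{\mathrm iN(1-\tau_j^2)^{1/2}}\big(1+\mathcal O(\rho+A_0^{-1})\big)+\mathcal O(N^{-4}).$$
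By Lemma 5,
$$F_1(\zeta_j)=\frac{a_js'(\tau_j)(\tau_j^2-1)}{\rho\,\xi_j}+\mathcal O\big(|a|+N\rho^{-1}\Theta(\rho)\big).$$
Multiplying by $b_j$ and summing, we find
$$\langle R,q\eta\rangle=-\frac1N\sum_ja_js'(\tau_j)(1-\tau_j^2)^{1/2}\,\frac{\operatorname{Re}\xi_j}{\operatorname{Im}\xi_j}+\mathcal O\Big((\rho+A_0^{-1})\frac{|a|}N+\Theta(\rho)\Big).$$
We have $\sigma_j\operatorname{Re}\xi_j/\operatorname{Im}\xi_j\ge\frac35$. By the choice of $\sigma_j$ and transversality, the sum is at least $c|a|$. We fix $\rho_0$ and $A_0$ so that the first part of the remainder is absorbed. With (19) we arrive at

$$\int_{\{\delta\ge\rho\}}\varepsilon^2\,dt+\frac{|a|}N\le C\Theta(\rho)\qquad\text{for }\rho_1\le\rho\le\rho_0. \tag{20}$$

*Step 4: conclusion.* By (12), the integral of $|\varepsilon|$ over $\{\delta<\rho_1\}$ is at most $C\rho_1^{1/2}N^{-3/2}$. Cover the rest of the interval by $\{\delta\ge\rho_0\}$ and the $\mathcal O(\log N)$ sets $\{\rho\le\delta<2\rho\}$ with $\rho=2^m\rho_1\le\rho_0$. By (20), each of these sets contributes at most
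$$C(\rho\,\Theta(\rho))^{1/2}\le CN^{-2}+C\rho^{1/2}\big(k^2+k\|\varepsilon\|_1^{1/2}\big),$$
with $\rho=\rho_0$ for the first one. Summation gives
$$\|\varepsilon\|_1\le C\big(N^{-2}\log N+k^2+k\|\varepsilon\|_1^{1/2}\big),$$
and Young's inequality yields the $L^1$ estimate.

Inserting that estimate into (20) with $\rho=\rho_0$ gives
$$|a|\le C(N^{-3}+k^2N^{-1}\log N+Nk^4).$$
Lemma 4 and (15) complete the proof. □

### 4.3 Affine data

On a single time step the data are affine, but the junction may be arbitrarily close to an end point. The following uniform estimate is proved in the appendix.

**Theorem 2** *Let $r\ge1$ and $\theta\in[-1,1]$. Let $q$ be the $L^2$ projection of $t-\theta$ onto $\{w\in\mathcal P_r:w\ge0\text{ on }[-1,1]\}$. Then, with an absolute constant $C$,*
$$\|q\|_\infty\le C,\qquad\Big|\int_{-1}^1\big(q-(t-\theta)_+\big)\,dt\Big|\le Cr^{-3}.$$

**Remark 1** It matters that the constraint holds everywhere. Suppose it is imposed only at the $r+1$ Gauss points. Gauss quadrature is exact for the squared distance, so the projection interpolates $(t-\theta)_+$ at these points. Its integral is then affine in $\theta$ between consecutive nodes, whereas $\int(t-\theta)_+\,dt=\frac12(1-\theta)^2$. Some interval in $[-\frac12,\frac12]$ of length $(r+2)^{-1}$ has no node in its interior. At some point of this interval the error is at least $\frac1{16}(r+2)^{-2}$.

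## 5 Error analysis for the constrained optimal control problem

### 5.1 Time and control discretization

**Theorem 3** *Let Assumptions 1 and 2 hold, let the time grid be as in Section 3.1, and let $Q_\sigma=Q^N$ with $2\le N\le k^{-4/3}$. Then*
$$|\bar q-\tilde q_\sigma|_I+\|\bar z-\tilde\pi_k\bar z_\sigma\|_I\le C\big(N^{-3}+k^2N^{-1}\log N+Nk^4\big).$$
*In particular, the error is $\mathcal O(k^3|\log k|)$ for $N=\lceil k^{-1}\rceil$ and $\mathcal O(k^3|\log k|^{1/2})$ for $N=\lceil k^{-1}|\log k|^{1/2}\rceil$.*

**Theorem 4** *Let Assumptions 1 and 2 hold, let the time grid be as in Section 3.1, and let $Q_\sigma=Q_k^r$ with $r\ge1$. Then*
$$|\bar q-\tilde q_\sigma|_I+\|\bar z-\tilde\pi_k\bar z_\sigma\|_I\le C(k^3+k^2r^{-3}),$$
*where $C$ is independent of $k$ and $r$.*

As in [10, 12, 13], we compare $\bar q_\sigma$ with an auxiliary control. Our choice is
$$p=\Pi_\sigma\pi_ks.$$
The next lemma also contains a converse estimate, which is needed in Section 6.

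**Lemma 7** *Let Assumption 1 hold. Put $Y=\|KG(p-\bar q)\|_I$ and $\varrho=k^3+k^2|p-\bar q|_I$. For every conforming control set,*
$$\mathcal E_\sigma\le C(Y+\varrho),\qquad Y\le C(\mathcal E_\sigma+\varrho),$$
*with $C$ independent of the set.*

*Proof* The variational inequalities of the two projections give
$$|\bar q_\sigma-p|_I^2\le\langle s_k(\bar q_\sigma)-\pi_ks,\bar q_\sigma-p\rangle_I=\langle s_k(p)-\pi_ks,\bar q_\sigma-p\rangle_I-\alpha^{-1}\|S_kG(\bar q_\sigma-p)\|_I^2.$$
By Lemma 1, $\|z_k(p)-z_k(\bar q)\|_I\le Y+C\varrho$. With (4) we obtain
$$|\bar q_\sigma-p|_I\le|s_k(p)-\pi_ks|_I\le C(Y+\varrho).$$
Hence $y_k:=\bar z_\sigma-z_k(\bar q)=K_kG(\bar q_\sigma-\bar q)$ satisfies $\|y_k\|_I\le C(Y+\varrho)$. The first claim follows from (3) and (4).

Conversely, $\|\tilde\pi_ky_k\|_I\le\mathcal E_\sigma+Ck^3$ by (4). Lemma 1 then gives
$$\|KG(\bar q_\sigma-\bar q)\|_I+\|y_k\|_I\le C\big(\mathcal E_\sigma+\varrho+k^2|\bar q_\sigma-p|_I\big).$$
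Since $\Pi_\sigma$ is nonexpansive, (4) also gives $|\bar q_\sigma-p|_I\le C(\|y_k\|_I+k^3)$. For small $k$, the term $k^2|\bar q_\sigma-p|_I$ can therefore be absorbed. The second claim follows from $Y\le\|KG(\bar q_\sigma-\bar q)\|_I+C|\bar q_\sigma-p|_I$. □

By (2) and the symmetry of $K$,

$$Y\le C\sup\big\{\langle p-\bar q,\varphi\rangle_I:\|\varphi\|_{H^2(I,\mathbb R^D)}\le1\big\}. \tag{21}$$

Put $e=\pi_ks-s$. Since $s''$ is bounded, $|e|\le Ck^2$. The two-point Radau rule is exact for quadratics, so $|\int_{I_m}e\,dt|\le Ck_m^3\int_{I_m}|s'''|\,dt$. Summing over the steps gives

$$\|e\|_{L^\infty}\le Ck^2,\qquad\max_t\Big|\int_0^te\,\Big|\le Ck^3. \tag{22}$$

*Proof of Theorem 3* The projection onto $Q^N$ acts componentwise. For each component, transform the time interval and the admissible range affinely to $[-1,1]$. By Assumption 2 and (22), Theorem 1 applies. It bounds the right-hand side of (21) as required and gives $\varrho\le k^3+Ck^2N^{-3/2}$. The claim follows from Lemma 7 and (15). □

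*Proof of Theorem 4* The projection acts separately on each component and each step. We consider one component. Let $U$ be the union of the steps at distance at most $k$ from a junction. Then $|U|\le Ck$, and $I\setminus U$ consists of a bounded number of intervals.

Outside $U$, the function $s$ has distance at least $ck$ from the bounds. For small $k$, the function $P(\pi_ks)$ is therefore affine on each step there, and so it equals $p$. On each interval of $I\setminus U$ we have either $p-\bar q=0$ or $p-\bar q=e$. By (22), this part contributes $\mathcal O(k^3)$ to (21).

On $U$ we have $|P(\pi_ks)-\bar q|\le Ck^2$, which also contributes $\mathcal O(k^3)$. It remains to consider $p-P(\pi_ks)$ on a step $I_m\subset U$. This difference is zero unless $\pi_ks$ crosses the nearby bound.

If it does, an affine change of the variable and of the values turns the projection with this bound alone into that of Theorem 2. The values are scaled by a factor of at most $Ck_m$. The resulting polynomial stays within $Ck$ of the bound, so it also satisfies the other bound and equals $p$. Hence
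$$|p-P(\pi_ks)|\le Ck\ \text{ on }I_m,\qquad\Big|\int_{I_m}(p-P(\pi_ks))\,dt\Big|\le Ck\,k_mr^{-3}.$$
Comparing $\varphi$ with its value at $t_m$, we obtain
$$\Big|\int_{I_m}(p-P(\pi_ks))\varphi\,dt\Big|\le Ck_m(kr^{-3}+k^2)\|\varphi\|_{W^{1,\infty}}.$$
Summation over $U$ gives $Y\le C(k^3+k^2r^{-3})$. The same estimates give $|p-\bar q|_I\le Ck^{3/2}$, and Lemma 7 completes the proof. □

### 5.2 Spatial discretization

**Corollary 1** *Suppose that the state is also discretized with the first order conforming finite elements of [13, Section 3.2], with mesh size $h$. Then Theorems 3 and 4 hold for the fully discrete solution, with the additional term $Ch^2$.*

*Proof* By [13, Theorems 1 and 7, Corollary 1], the fully discrete adjoint satisfies $\|z_k(q)-z_{kh}(q)\|_I\le Ch^2$ uniformly for $q\in Q_{\rm ad}$. By [13, Theorem 3], it is uniformly Lipschitz continuous in $q$. The first part of the proof of Lemma 7 therefore applies with $z_{kh}$ in place of $z_k$, with the same $p$, and with $\varrho+h^2$ in place of $\varrho$. □

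## 6 Examples and lower bounds

Let $w_1$ be a Dirichlet eigenfunction of $-\Delta$, normalized in $H$, with eigenvalue $\nu$. Choose
$$T=1,\quad D=1,\quad Gq=qw_1,\quad f=0,\quad u_0=0,\quad q^a=1,\quad q^b=2.$$
For $\theta\in\Gamma=[\frac18,\frac38]$ put
$$s_\theta(t)=1+t-\theta-(2-\theta)(2t-1)_+^4.$$
Define $\bar q=\max(1,s_\theta)$, $\bar u=SG\bar q$, $\bar z=-\alpha s_\theta w_1$ and $u_d=\bar u+\partial_t\bar z+\Delta\bar z$.

Since $s_\theta<2$ and $s_\theta(1)=0$, these functions solve the optimality system. The function $s_\theta$ is concave and crosses the value $1$ transversally, at $\theta$ and at one point of $(\frac12,1)$. Assumptions 1 and 2 hold. The norms of the data, the constants in (7), and the distances of the junctions from each other and from the end points are controlled uniformly in $\theta$. The constants in Sections 4 and 5 are therefore uniform on this family.

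**Theorem 5** *Consider the family above, and let $Q_\sigma$ be a conforming control set that does not depend on $\theta$. There are constants $c,C>0$, independent of $Q_\sigma$, $n$ and $k$, such that the following holds for small $k$.*

*(a) If $Q_\sigma$ contains the constant $q^a$ and spans a space of dimension at most $n$, then*
$$\sup_{\theta\in\Gamma}\mathcal E_\sigma\ge cn^{-3}-Ck^3.$$

*(b) Let the grid be uniform and let $Q_\sigma=\{q:q|_{I_m}\in Q_m\text{ for all }m\}$. Suppose that each $Q_m$ is closed and convex, contains all admissible affine functions on $I_m$, and spans a space of dimension at most $n$. Then*
$$\sup_{\theta\in\Gamma}\mathcal E_\sigma\ge ck^2n^{-3}-Ck^3.$$

In case (b), a uniform bound $\mathcal O(k^3)$ forces $n\ge ck^{-1/3}$. Theorem 4 shows that a dimension of this order suffices. In case (a), such a bound forces $n\ge ck^{-1}$. Moreover, Theorem 3 gives the error $\mathcal O(N^{-3})$ when $k\le N^{-1}(\log N)^{-1/2}$. In this regime, bounded polynomials have the optimal order among all the sets in (a).

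We prepare the proof with a standard width argument.

**Lemma 8** *Let $I'$ be a compact interval and let $W\subset L^2(I')$ be a subspace of dimension at most $n$. There is $\theta\in I'$ with*
$$\operatorname{dist}\big((t-\theta)_+,W\big)^2\ge c|I'|^3n^{-3}.$$

*Proof* Put $b=|I'|/(4n)$. The interval contains the supports of $2n$ mutually orthogonal hat functions
$$(t-x+b)_+-2(t-x)_++(t-x-b)_+,$$
each with squared norm $\frac23b^3$. The orthogonal projection onto $W$ has trace at most $n$. Hence one of these functions has squared distance at least $\frac13b^3$ from $W$. One of its three ramps then has distance at least $\frac14(b^3/3)^{1/2}$. □

*Proof of Theorem 5* Put $\varepsilon=p-\bar q$ and $\lambda=\bar q-s_\theta$. If $\varphi\in H^2(I)$ has compact support in $I$, direct substitution shows $K((\nu^2\varphi-\varphi'')w_1)=\varphi w_1$. Lemma 7 thus gives

$$|\langle\varepsilon,\varphi\rangle_I|\le C\big(\mathcal E_\sigma+k^3+k^2|\varepsilon|_I\big)\|\varphi\|_{H^2}. \tag{23}$$

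(a) Testing the variational inequality for $p$ with the constant $1$ gives
$$\langle\varepsilon+\lambda-e,\ \varepsilon+\bar q-1\rangle_I\le0.$$
We have $\lambda\varepsilon\ge0$ and $\lambda(\bar q-1)=0$. By (22) and Young's inequality,
$$\tfrac12|\varepsilon|_I^2\le-\langle\varepsilon,\bar q-1\rangle_I+Ck^3.$$

Choose $\chi\in C_c^\infty(I)$ with $0\le\chi\le1$ and with $\chi=1$ on $\{s_\theta\ge1\}$ for all $\theta\in\Gamma$. The function $\varphi=\chi(s_\theta-1)$ equals $\bar q-1$ on the inactive set. On the active set, $\varphi\le0=\bar q-1$ and $\varepsilon\ge0$. Hence $\langle\varepsilon,\varphi\rangle_I\le\langle\varepsilon,\bar q-1\rangle_I$, and (23) yields
$$|\varepsilon|_I^2\le C(\mathcal E_\sigma+k^3).$$
On $\Gamma$ we have $\varepsilon=(p-1)-(t-\theta)_+$. The claim follows from Lemma 8, applied to the restriction of the span of $Q_\sigma$ to $\Gamma$.

(b) The projection of the constant $s_\theta(t_m)$ onto $Q_m$ is the constant $\bar q(t_m)$. Since the projections are nonexpansive, it follows that $|\varepsilon|_I\le Ck$.

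Let $k\le\frac1{16}$, fix a step $I_m\subset\Gamma$, and let $\theta\in\bar I_m$. Choose $\varphi\in C_c^\infty(0,\frac7{16})$ with $\varphi=1$ on $\Gamma$. On every step that meets the support of $\varphi$ we have $\pi_ks_\theta=s_\theta$. On each such step other than $I_m$, the function $\bar q$ is affine, so that $p=\bar q$. By (23),

$$\Big|\int_{I_m}\varepsilon\,dt\Big|\le C(\mathcal E_\sigma+k^3). \tag{24}$$

Consider
$$\mathcal D(\theta)=\tfrac12\int_{I_m}\big((p-s_\theta)^2-(\bar q-s_\theta)^2\big)\,dt=\int_{I_m}\big(\tfrac12\varepsilon^2+\lambda\varepsilon\big)\,dt.$$
The squared distance to a closed convex set is continuously differentiable, and $\partial_\theta s_\theta=-1$ on $I_m$. Therefore $\mathcal D'(\theta)=\int_{I_m}\varepsilon\,dt$.

We have $\mathcal D(t_m)=0$, while Lemma 8 gives $\mathcal D(\theta)\ge ck^3n^{-3}$ for some $\theta\in\bar I_m$. By the mean value theorem, $|\mathcal D'|\ge ck^2n^{-3}$ somewhere in $I_m$. Now (24) proves the claim. □

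## A Proof of Theorem 2

For bounded $r$, both claims follow from $\|q\|_2\le\|t-\theta\|_2$ and the equivalence of norms. Let $r$ be large. Put $s=t-\theta$ and $\bar q=s_+$, and define $\varepsilon$, $\lambda$ and $E\ge0$ as in Section 4.1. Let
$$\mathcal D=\int E\,dt,\qquad h(t)=r^{-1}\sqrt{1-t^2}+r^{-2}.$$

*Step 1: a bound for $\mathcal D$.* Let $c_r=\int\cos y\,\mathcal J_r(y)\,dy=1-\mathcal O(r^{-2})$. For $t=\cos x$ put $X(y)=\cos(x+y)/c_r$, so that $\int X\mathcal J_r\,dy=t$. Then
$$w(t)=\int(X(y)-\theta)_+\,\mathcal J_r(y)\,dy$$
defines a polynomial in $\mathcal P_r$ that is nonnegative on $[-1,1]$. Subtracting a tangent of the convex function $(\cdot-\theta)_+$ at $t$ shows that
$$0\le w(t)-\bar q(t)\le\int_{\{|X-t|\ge|t-\theta|\}}|X-t|\,\mathcal J_r\,dy.$$

We have $|X-t|\le Ch(t)(1+r|y|)^2$. By (9), the last integral is at most
$$C\min\{h(t),\,h(t)^8|t-\theta|^{-7}\}.$$
With $\xi=|t-\theta|/h(\theta)$ we have $h(t)\le h(\theta)(1+\sqrt{2\xi})$. Thus $0\le w-\bar q\le Ch(\theta)(1+\xi)^{-3}$. The minimality of $q$ gives

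$$\mathcal D\le\int\big(\tfrac12(w-\bar q)^2+\lambda(w-\bar q)\big)\,dt\le Ch(\theta)^3. \tag{25}$$

In particular, $\|q-w\|_2\le Cr^{-3/2}$. The inequality $\|v\|_\infty\le(r+1)\|v\|_2$ for $v\in\mathcal P_r$ now gives $\|q\|_\infty\le C$.

*Step 2: the mean error.* Put $a=\int\varepsilon\,dt$. If $1-\theta^2\le r^{-2}$, then (25) gives $|a|\le2\mathcal D^{1/2}\le Cr^{-3}$.

Otherwise we use inner variations, as in the classical calculus of variations. For $0\le\upsilon\le1$, the polynomials $q(t+\upsilon(\pm1-t))$ are nonnegative on $[-1,1]$. Differentiating the objective at $\upsilon=0$ and using (8), we find
$$0\le\int(\pm1-t)(E'+\varepsilon)\,dt=-2E(\mp1)+\mathcal D+\int(\pm1-t)\varepsilon\,dt.$$
Hence $\int(\pm1-t)\varepsilon\,dt\ge-\mathcal D$.

The admissible set is a cone, so $\int(q-s)q\,dt=0$. This is equivalent to $\int(t-\theta)\varepsilon\,dt=-2\mathcal D$. Adding the two relations gives $(\pm1-\theta)a\ge-3\mathcal D$ for both signs. Since $h(\theta)\le2r^{-1}\sqrt{1-\theta^2}$ in the present case, (25) yields
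$$|a|\le\frac{6\mathcal D}{1-\theta^2}\le Cr^{-3}.\qquad\square$$
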